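# Testing Gaussian Graphical Models with Hubs under Long Memory: Detection Rates from Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of a prespecified Gaussian graphical model usually regress each vertex on its neighbors, which fails for a pair of hubs whose degrees exceed the sample size $n$. We show that such a pair can often still be tested, at a rate set by the number $\kappa$ of disjoint paths joining it. The data form a centered stationary Gaussian linear process with covariance eigenvalues bounded above and below, and with coefficients decaying in operator norm at an exponent $\beta>3/4$. Long memory is thus allowed. A statistic based on the flux through a vertex separator detects a missing edge of strength $C(n^{-1/2}+\sqrt\kappa/n)$ in two settings. The first is every graph in which at most $cn/\log n$ vertices have degree above $cn/\log n$. The second is every graph that excludes a fixed minor, provided $\kappa\le n^2/\mathrm{polylog}(n)$. Neither restricts the dimension or the maximum degree. A lower bound valid for all graphs shows that this rate, capped at one, is optimal when a fixed fraction of the paths have bounded length. Some structure is necessary, since there are 2-degenerate graphs with $\kappa=\lceil n^{1+\varsigma}\rceil$, for any $\varsigma>0$, on which an edge of small fixed strength cannot be detected. In the first setting we also obtain a test of the whole graph, at the cost of logarithmic factors in the dimension.

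## 1 Introduction

Brain networks and gene networks often contain hubs, while the power theory for testing a Gaussian graphical model largely assumes small neighborhoods. The obstacle is concrete: a variable with more than $n$ neighbors cannot be regressed on them. This paper asks how many observations are really needed to detect an edge missing from a given graph, and whether long memory changes the answer.

For i.i.d. data, Verzelen and Villers (2009) test a graph through neighborhood regressions, and Le, Zhong and Leng (2022) use local inverses of the sample covariance matrix. Both need the neighborhood to be smaller than the sample. The exchangeable-sampling test of Lin et al. (2023) has exact level for every graph. However, its sampler leaves a variable unchanged once its degree reaches $n-1$, and its power theory covers graphs whose hubs form a clique. For an unknown graph of maximum degree $s$, Ren et al. (2015) obtain the entrywise rate $n^{-1/2}+s\log p/n$. Anandkumar et al. (2012) replace degree by the size of local separators in graph selection, by conditioning on small separators.

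For time series, Zhai, Kolar and Wu (2026) prove Gaussian approximation for sample covariances under long memory. Building on this, Zhai, Zhong and Wu (2026) calibrate the local-inverse graph test for decay exponents $\beta>3/4$. Their paper is our starting point. Its error bound vanishes only when the maximum degree is $o(n^{1/4})$, and its simulations show calibration deteriorating as the degree grows. It leaves open whether degree is an intrinsic obstacle.

A related literature concerns explained variance in regression with $p\gg n$ covariates. The rate $n^{-1/2}+\sqrt p/n$ is attainable when the design covariance is known or can be estimated accurately in operator norm (Dicker, 2014; Verzelen and Gassiat, 2018). With an unstructured covariance, consistency fails for $p\ge n^{1+\varsigma}$ (Verzelen and Gassiat, 2018); see also Kong and Valiant (2018). These results are the closest precedents for ours. They correspond to two special graphs: two hubs with mutually nonadjacent common neighbors, and the complete graph. In a general graph, the covariance on a separator is unknown and its inverse may be dense.

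We avoid that inverse. A discrete Green identity, familiar from electrical networks (Doyle and Snell, 1984), writes a precision entry as a flux through a separator. The flux is trilinear in quantities that require only small local inverses. Estimating its three factors on nearly independent folds lets the separator contain almost $n^2$ vertices.

There are three main contributions, all under Conditions 1 and 2 below. To our knowledge, the results for general graphs are new even for i.i.d. data.

1. We prove the **dimension-free detection rate** $n^{-1/2}+\sqrt\kappa/n$ under **long memory**. It holds for graphs with at most $cn/\log n$ vertices of degree above $cn/\log n$. It also holds for planar and other minor-free graphs, with any number of hubs, when $\kappa\le n^2/\mathrm{polylog}(n)$.
2. We prove a **lower bound for every graph**, which matches this rate when a fixed fraction of the paths are short. In the first class it yields a **necessary and sufficient condition** for detecting every fixed strength: for each $L$, there are $o(n^2)$ disjoint paths of length at most $L$. We also show that this condition is not sufficient for all graphs.
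3. We give a **test of the whole graph** for the first class, with logarithmic losses in the dimension. It has power against any number of missing edges, as long as they form a graph of bounded degree and one of them is strong enough.

Section 2 sets up the problem and constructs the statistic. Section 3 states the guarantees, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

We observe $X_1,\dots,X_n\in\mathbb R^p$, where $X_t=\sum_{l\ge0}A_l\epsilon_{t-l}$ and the $\epsilon_t$ are independent standard Gaussian vectors. Write $\Sigma=\mathbb E X_tX_t^\top$ and $\Omega=\Sigma^{-1}$, and let $E$ be the graph of nonzero off-diagonal entries of $\Omega$. Fix $\beta>3/4$, $M>1$ and $C_0\ge\sqrt M$.

**Condition 1.** The operator norms satisfy $\|A_l\|\le C_0(1\vee l)^{-\beta}$.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

Long memory corresponds to $\beta\le1$. Condition 1 is the operator-norm version of the row-wise condition of Zhai, Zhong and Wu (2026), and is stronger than theirs. Condition 2 is weaker than their $\ell_1$ bounds on $\Sigma$ and $\Omega$.

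Let $\mathcal P(E_0)$ be the set of laws satisfying both conditions with $E\subseteq E_0$. For vertices $i,j$ not adjacent in $E_0$, define the detection radius

$$
\delta_n(i,j)=\inf\Big\{\delta>0:\ \inf_\phi\Big[\sup_{\mathcal P(E_0)}\mathbb E\phi+\sup_{\mathcal P(E_0+ij),\,|\Omega_{ij}|\ge\delta}\mathbb E(1-\phi)\Big]\le\tfrac12\Big\},
$$

where $\phi$ ranges over randomized tests. A supremum over an empty set is zero, so $\delta_n\le M$.

Let $\kappa=\kappa(i,j)$ be the largest number of $i$–$j$ paths in $E_0$ with disjoint interiors. By Menger's theorem, this is also the smallest size of a vertex set separating $i$ from $j$. Let $\kappa_L$ be the largest number of such paths with at most $L$ edges each.

The $h$-index $h(E_0)$ is the least $h$ such that at most $h$ vertices have degree above $h$. It is at most the maximum degree, and at most $\sqrt{2|E_0|}$.

### 2.1 Flux Statistic

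For $a\in N\subseteq[p]$, let $g(N,a)$ be the vector $(\Sigma_{NN})^{-1}e_a$, padded with zeros. This is the local inverse of Le, Zhong and Leng (2022). Put $T=\lceil16M^2\log n\rceil$.

A *cut* for $(i,j)$ consists of disjoint sets $S,Z\subseteq[p]\setminus\{i,j\}$ and a set $U\supseteq S\cup H$, where $H=Z\cup\{i,j\}$. We will condition on $Z$, measure the flux through $S$, and discard the variables outside $U$. For $s\in S$, define

$$
N_s=H\cup\{s\}\cup\{u\in U:\ E_0\text{ has an }s\text{–}u\text{ path of length}\le T\text{ with no interior vertex in }U\}.
$$

When $U=[p]$, this is $H$ together with the closed neighborhood $N[s]$.

The *width* of the cut is $d=|H|\vee\max_s|N_s|$. Its *length* $\ell$ is the distance from $i$ to $j$ in $E_0-(S\cup Z)$, so $\ell=\infty$ for a separator.

Define a diagonal matrix $\chi$ as follows. On $S\cup Z$, set $\chi_a=0$. Elsewhere set $\chi_a=(1-\mathrm{dist}(a,i)/\ell)_+$, with distance measured in $E_0-(S\cup Z)$. If $\ell=\infty$, take the indicator of the component of $i$. Put

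$$
g_i=g(H,i),\quad g_j=g(H,j),\quad g_s=g(N_s,s),\quad x=\Sigma g_i,\quad y=\Sigma g_j,
$$

and let $G$ have columns $(g_s)_{s\in S}$. The population statistic is

$$
\Phi=e_i^\top g_j+F(x,G,y)-F(y,G,x),\qquad F(x,G,y)=y^\top\chi\,G\,x_S. \tag{1}
$$

No matrix of order larger than $d$ is inverted, however large $S$ is.

### 2.2 Nearly Independent Folds

To avoid accumulating bias over $S$, we estimate the factors of $F$ separately. Under long memory, time blocks remain correlated. We instead use the classical fact that filters with disjoint frequency supports have independent outputs on a stationary Gaussian process.

Fix a confidence parameter $q\ge2$, and put

$$
R=11T,\qquad D=\lceil16R^2(q+20\log n)\rceil,\qquad m=\lfloor n/(4D)\rfloor,\qquad J=R(D+1).
$$

Let $\psi_0$ be the convolution, on the circle, of the indicator of $[-1/R,1/R]$ with the probability density proportional to $\cos^{2D}(\theta/2)$. Let $\psi(\theta)=\sum_{|l|\le D}a_le^{\mathrm il\theta}$ be its positive multiple with $\sum a_l^2=1$.

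For $k\in[J]$, put $\theta_k=\pi(k-\frac12)/J$. For $Dm<t\le n-Dm$, define

$$
Y^{\rm c}_{k,t}=\sum_la_l\cos(l\theta_k)X_{t+lm}+\xi^{\rm c}_{k,t},\qquad
Y^{\rm s}_{k,t}=\sum_la_l\sin(l\theta_k)X_{t+lm}+\xi^{\rm s}_{k,t},
$$

where the $\xi$'s are independent artificial $N(0,I)$ vectors. The $k$th *fold* is

$$
\hat\Sigma^{(k)}=\frac1{n-2Dm}\sum_t\big(Y^{\rm c}_{k,t}Y^{{\rm c}\top}_{k,t}+Y^{\rm s}_{k,t}Y^{{\rm s}\top}_{k,t}\big)-2I.
$$

For $\nu\in[J]$, *configuration* $\nu$ is the ordered list of the $R$ folds with indices $\nu+r(D+1)$ modulo $J$, for $r\in[R]$.

### 2.3 Estimating the Flux

We estimate $g(N,a)$ by Richardson iteration with fresh folds at each step. The idea of estimating a polynomial approximation to an inverse without bias appears in Kong and Valiant (2018). With $\Pi_N$ the coordinate projection onto $N$, set

$$
\hat g^{(0)}=0,\qquad \hat g^{(t)}=\hat g^{(t-1)}+M^{-1}\big(e_a-\Pi_N\hat\Sigma_t\hat g^{(t-1)}\big),\quad 1\le t\le T. \tag{2}
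$$

Here $\hat\Sigma_t$ averages the next $b_t=\lceil T/(T-t+1)^2\rceil$ unused folds of the configuration. One run uses at most $3T$ folds and returns $\hat g^{(T)}$.

**Algorithm 1 (flux statistic).** For each configuration $\nu\in[J]$:

1. Compute $\hat g_i$ and $\hat g_j$ by two runs of (2).
2. Compute all columns of $\hat G$ by a third run, with the same matrices $\hat\Sigma_t$ for every column.
3. Multiply $\hat g_i$ by the average of $T$ unused folds to obtain $\hat x$. Obtain $\hat y$ from $\hat g_j$ with $T$ more folds.
4. Set $\hat\Phi^\nu=e_i^\top\hat g_j+F(\hat x,\hat G,\hat y)-F(\hat y,\hat G,\hat x)$.

Return $\hat\Phi=J^{-1}\sum_\nu\hat\Phi^\nu$.

The final average cancels the first-order bias of the filters, which the sum over $S$ could otherwise amplify. Given the cut, the algorithm runs in polynomial time and does not use $\beta$.

## 3 Theoretical Guarantee for the Proposed Statistic

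Put $\zeta=2(\beta\wedge\frac78)-1$, $\gamma=(2\zeta-1)/5$ and $\tau=\sqrt{q/n}$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $\beta,C_0,M$, and $n\ge n_0$.

### 3.1 Upper Bounds

The first proposition identifies the flux with the precision entry.

**Proposition 1.** For every cut with $|S|\le n^2$ and every law in $\mathcal P(E_0+ij)$,
$$|\Phi-\Omega_{ij}|\le C(\ell^{-1}+n^{-1}),\qquad\|G\|\le C.$$

The second controls the estimation error, whatever the true graph is.

**Proposition 2.** Assume Conditions 1 and 2, and suppose that

$$
2\le q\le n^\gamma,\qquad |S|\le n^2,\qquad qd\log n\le cn. \tag{3}
$$

Then, with probability at least $1-2e^{-q}$,
$$|\hat\Phi-\Phi|\le C\big\{\tau(1+\|G\|)+\tau^2\sqrt{|S|}\big\}.$$

Adding the two bounds proves the main estimate.

**Theorem 1.** Let $E_0$ be any graph, and take any cut for a nonadjacent pair $(i,j)$ that satisfies (3). Under every law in $\mathcal P(E_0+ij)$, with probability at least $1-2e^{-q}$,

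$$
|\hat\Phi-\Omega_{ij}|\le C\Big(\sqrt{\frac qn}+\frac{q\sqrt{|S|}}n+\frac1\ell\Big).
$$

The bound involves neither $p$ nor the degrees of $i$ and $j$. Applied after deleting an edge from $E_0$, it also gives a confidence interval for the weight of that edge. It remains to find cuts of small width.

**Corollary 2.** The bound

$$
\delta_n(i,j)\le C\Big(\frac1{\sqrt n}+\frac{\sqrt\kappa}n\Big)
$$

holds in each of the following cases.

- (a) $\kappa\le cn/\log n$.
- (b) $h(E_0)\le cn/\log n$.
- (c) $E_0$ has no $K_{t_0}$ minor, and $\kappa\le cn^2/\log^{2t_0}n$. Here $t_0\ge4$, and $c,n_0$ also depend on $t_0$.

Case (b) includes every graph with at most $c^2n^2/(2\log^2n)$ edges. Case (c) applies to planar graphs with $t_0=5$.

### 3.2 Lower Bounds

The lower bounds use only i.i.d. laws. Put $a_*=(1-1/M)/6$.

**Theorem 3.** For every graph $E_0$, every nonadjacent pair $(i,j)$ and every $L\ge2$,

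$$
\delta_n(i,j)\ge c\Big\{\frac1{\sqrt n}+a_*^L\Big(1\wedge\frac{\sqrt{\kappa_L}}n\Big)\Big\}.
$$

**Corollary 4.**

1. In any case of Corollary 2, suppose that $\kappa_L\ge\kappa/L$ for a fixed $L\ge2$. Then, with constants that also depend on $L$,
$$\delta_n(i,j)\asymp 1\wedge\big(n^{-1/2}+\sqrt\kappa/n\big).$$
2. For any sequence of graphs and nonadjacent pairs with $h(E_0)\le cn/\log n$,
$$\delta_n(i,j)\to0\quad\Longleftrightarrow\quad\kappa_L=o(n^2)\ \text{ for every fixed }L.$$
3. For graphs with no $K_{t_0}$ minor, $\delta_n(i,j)\to0$ if $\kappa_L=o(n^2/\log^{2t_0}n)$ for every fixed $L$, and only if $\kappa_L=o(n^2)$ for every fixed $L$.

In the setting of part 1 there are two transitions. The parametric rate holds exactly when $\kappa=O(n)$, and the radius vanishes exactly when $\kappa=o(n^2)$. Long memory with $\beta>3/4$ costs at most a constant factor.

For every graph, case (a) shows that order $\kappa\log\kappa$ observations suffice to detect a fixed strength. The next theorem shows that the exponent of $\kappa$ cannot be improved without a structural assumption.

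**Theorem 5.** For every $\varsigma>0$ there are $\delta_0>0$ and $n_1$, depending on $\varsigma$ and $M$, with the following property. If $n\ge n_1$ and $\kappa\ge n^{1+\varsigma}$, then $\delta_n(i,j)\ge\delta_0$ for both of these graphs:

- (a) the complete graph on $\kappa+2$ vertices with the edge $ij$ removed;
- (b) the graph in (a) with every edge replaced by $n^3\kappa$ parallel paths of length two.

Both graphs have $\kappa(i,j)=\kappa$. Part (a) is an off-diagonal counterpart of the impossibility theorem of Verzelen and Gassiat (2018), and we give a short direct proof. The graph in (b) is 2-degenerate, so its maximum likelihood estimator exists almost surely from three observations (Gross and Sullivant, 2018). It nevertheless obeys the same lower bound as the complete graph.

### 3.3 Theoretical Extensions

We now test $H_0:E\subseteq E_0$ without knowing where the graph may fail. Let $h=h(E_0)$, let $\mathcal H$ be the set of vertices of degree above $h$, and take $q=\log(np^2)$. We use two families of statistics.

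- For $a\notin\mathcal H$ and $b\notin N[a]$, let $r_{ba}=e_b^\top\Sigma g(N[a],a)$. This is the population residual of Zhai, Zhong and Wu (2026). Estimate it as we estimate a coordinate of $x$, and average over configurations to obtain $\hat r_{ba}$.
- For nonadjacent $i,j\in\mathcal H$ with $\kappa(i,j)\le n^2$, compute the flux statistic $\hat\Phi_{ij}$. Use $U=[p]$, $Z=\mathcal H\setminus\{i,j\}$, and a minimum $i$–$j$ separator $S$ in $E_0-Z$.

Reject if some $|\hat r_{ba}|$ exceeds $C_*\tau$, or some $|\hat\Phi_{ij}|$ exceeds $C_*\{\tau+\tau^2\sqrt{\kappa(i,j)}\}$.

**Theorem 6.** Assume Conditions 1 and 2, $q\le n^\gamma$, and $q(h+1)\log n\le cn$. For a suitable $C_*=C_*(\beta,C_0,M)$, the following hold.

1. Under $H_0$, the test rejects with probability at most $2/n$.
2. Suppose that $E\setminus E_0$ has $k$ edges and maximum degree at most $s_1$. There is $C'=C'(\beta,C_0,M,s_1)$ such that the test rejects with probability at least $1-2/n$ whenever one of these edges satisfies

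$$
|\Omega_{ij}|\ge C'\Big\{\sqrt{\frac{(1+h\wedge k)\log(pn)}n}+\frac{\sqrt{\kappa(i,j)}\,\log(pn)}n\Big\}.
$$

For bounded $k$ and short paths as in Corollary 4, this is optimal up to logarithms. For arbitrary $k$ and fixed $s_1$, the test is consistent against any fixed strength if $q\le n^\gamma$ and $|E_0|=o\{n^2/(\log^2n\,\log^2(pn))\}$.

## 4 Concluding Remark

For the graphs and pairs in part 1 of Corollary 4, the difficulty of detecting a missing edge is determined by the connectivity of its endpoints. Their degrees may far exceed the sample size.

Several questions remain. Our thresholds depend on the class constants, and we have not developed a bootstrap calibration or run numerical experiments. The upper and lower bounds discount long paths differently, so exact rates are open when most paths are long. Outside the classes of Corollary 2, we do not determine for each graph where the required sample size lies between the two extremes. Finally, the upper bounds do not cover $\beta\le3/4$.

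## Appendix A. Notation

We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $|A|_F$ and $\langle A,B\rangle$ for the Frobenius norm and inner product. The commutator is $[A,B]=AB-BA$. For a random scalar, vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or Frobenius length. Constants may change from line to line.

Put $\rho=1-1/(4M^2)$, so that $\rho^T\le n^{-4}$. The autocovariances $\Gamma_k=\mathbb EX_{t+k}X_t^\top$ satisfy

$$
\|\Gamma_k\|\le\sum_{l\ge0}\|A_l\|\,\|A_{l+|k|}\|\le C(1\vee|k|)^{-\zeta},\qquad \tfrac12<\zeta\le\tfrac34. \tag{4}
$$

Condition 2 gives $|g(N,a)|\le M$ and $|x|,|y|\le M^2$.

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

Let $\Theta=(\Sigma_{UU})^{-1}$, and restrict $x,y,\chi$ to $U$. Since $g_i$ and $g_j$ are supported on $H\subseteq U$, we have $\Theta x=g_i$ and $\Theta y=g_j$. On $H$, the vector $x$ and the diagonal of $\chi$ both equal $e_i$, while $y$ equals $e_j$. Therefore

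$$
\sum_{a,b\in U}(\chi_a-\chi_b)\Theta_{ab}y_ax_b=y^\top\chi g_i-g_j^\top\chi x=-e_i^\top g_j. \tag{5}
$$

Terms with an index in $Z$ vanish, as do terms with both indices in $S$. The terms with $b\in S$ sum to $F(x,\Theta_{\cdot S},y)$. Those with $a\in S$ sum to $-F(y,\Theta_{\cdot S},x)$.

The other terms have both indices in $U'=U\setminus(S\cup Z)$. Put $W=[p]\setminus U$. Let $\Omega^\circ$ be the restriction of $\Omega$ to $U'\cup W$, with entries $(i,j)$ and $(j,i)$ set to zero. The Schur complement formula gives

$$
\Theta_{U'U'}=\Omega_{ij}(e_ie_j^\top+e_je_i^\top)+\Theta^\circ,\qquad
\Theta^\circ=\Omega^\circ_{U'U'}-\Omega_{U'W}\Omega_{WW}^{-1}\Omega_{WU'}.
$$

The first matrix contributes $\Omega_{ij}(y_ix_j-y_jx_i)=-\Omega_{ij}$ to (5). Hence

$$
\Omega_{ij}=e_i^\top g_j+F(x,\Theta_{\cdot S},y)-F(y,\Theta_{\cdot S},x)+y_{U'}^\top[\chi,\Theta^\circ]x_{U'}. \tag{6}
$$

This identity holds for every true graph.

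Now use $E\subseteq E_0+ij$. If $\ell=\infty$, then $[\chi,\Omega^\circ]=0$. Otherwise, let $\Pi_k$ project onto the vertices at distance $k$ from $i$ in $E_0-(S\cup Z)$. Then

$$
[\chi,\Omega^\circ]=\ell^{-1}\sum_{k<\ell}\big(\Pi_k\Omega^\circ\Pi_{k+1}-\Pi_{k+1}\Omega^\circ\Pi_k\big).
$$

In each of the two sums, the blocks have orthogonal domains and orthogonal ranges. Thus $\|[\chi,\Omega^\circ]\|\le2\|\Omega^\circ\|/\ell\le4M/\ell$. The product rule for commutators and $[\chi,A^{-1}]=-A^{-1}[\chi,A]A^{-1}$ give $\|[\chi,\Theta^\circ]\|\le C/\ell$.

It remains to replace $\Theta_{\cdot S}$ by $G$. As in Demko, Moss and Smith (1984), approximate the inverse by a polynomial:

$$
\Omega_{WW}^{-1}=M^{-1}\sum_{k=0}^{T-2}(I-\Omega_{WW}/M)^k+O(\rho^T)
$$

in operator norm. Insert this into $\Theta=\Omega_{UU}-\Omega_{UW}\Omega_{WW}^{-1}\Omega_{WU}$. Apart from the remainder, column $s$ is supported on $N_s$. So the part of $\Theta e_s$ outside $N_s$ has norm at most $C\rho^T$.

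The vector $\Sigma(g_s-\Theta e_s)$ vanishes on $N_s$. Hence $g_s$ is the projection of $\Theta e_s$, in the inner product defined by $\Sigma$, onto the vectors supported on $N_s$. It follows that

$$
|g_s-\Theta e_s|\le M\,|(I-\Pi_{N_s})\Theta e_s|. \tag{7}
$$

Thus $|G-\Theta_{\cdot S}|_F\le C\sqrt{|S|}\rho^T\le C/n$. Together with (6) and $\|\Theta\|\le M$, this proves both claims. ∎

### B.2 Properties of the Folds

**Lemma 1.** Assume Conditions 1 and 2, $p\le n^4$ and $2\le q\le n^\gamma$.

1. The joint law of the folds in any configuration is within total variation $e^{-q}/J$ of the product of its marginals.
2. The biases $\Delta^{(k)}=\mathbb E\hat\Sigma^{(k)}-\Sigma$ satisfy $\|\Delta^{(k)}\|\le n^{-1/2}$ and $\sum_k\Delta^{(k)}=0$.
3. Under the product law, the centered average $W$ of $b\le R$ folds satisfies $\|\langle A,W\rangle\|_q\le C\tau\sqrt{R/b}\,|A|_F$ for every matrix $A$.

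*Proof.* The choice of $\gamma$ gives

$$
D^2=o(n^{\zeta-1/2}),\qquad m\asymp n/D. \tag{8}
$$

*Part 1.* On $[-\pi,\pi]$ we have $\cos^{2D}(\theta/2)\le e^{-D\theta^2/4}$, and the integral of the left side is at least $2\pi/(2D+1)$. So the smoothing density has mass at most

$$
\mu:=(2D+1)e^{-D/(16R^2)}\le e^{-q}n^{-19}
$$

outside $[-1/(2R),1/(2R)]$. Consequently $0\le\psi_0\le1$, with $\psi_0\ge1-\mu$ on that interval and $\psi_0\le\mu$ outside $[-3/(2R),3/(2R)]$. In particular, $\psi^2\le7R\psi_0^2$.

The two filters of fold $k$ have transfer functions of modulus $|\psi(m\lambda+\theta_k)\pm\psi(m\lambda-\theta_k)|/2$. These are at most $\sqrt{7R}$. They are at most $\sqrt{7R}\mu$ unless $m\lambda$ lies within $3/(2R)$ of $\pm\theta_k$ on the circle.

For distinct folds of a configuration, the sets $\{\pm\theta_k\}$ are at distance at least $\pi/R>3/R$. By the spectral representation, any covariance between scalar outputs of distinct folds is therefore at most $7RM\mu$ in absolute value.

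Stack all outputs of the configuration into one Gaussian vector, of dimension at most $2Rn^5$. The part of its covariance between distinct folds has Frobenius norm at most $\eta=14MR^2n^5\mu$. The block-diagonal part dominates $I$, because of the artificial noise. The Gaussian Kullback–Leibler formula bounds the divergence from the product law by $\eta^2/2$. Pinsker's inequality gives total variation at most $\eta\le e^{-q}/J$.

*Part 2.* With $c_l=\sum_ua_ua_{u+l}$, we have $|c_l|\le1$ and

$$
\Delta^{(k)}=\sum_{0<|l|\le2D}c_l\cos(l\theta_k)\Gamma_{lm}.
$$

By (4) and (8), its norm is at most $CDm^{-\zeta}\le n^{-1/2}$. Also $\sum_k\cos(l\theta_k)=0$ for $0<|l|<2J$, so the biases sum to zero.

*Part 3.* Treat the cosine and sine outputs separately. Each has autocovariance

$$
\Gamma^Y_k=\sum_{|l|\le2D}c'_l\Gamma_{k+lm}+\mathbf 1\{k=0\}I,
$$

where $c'$ is the autocorrelation sequence of its filter. We have $|c'_l|\le1$, and Parseval's identity gives $\sum_lc_l'^2\le7R$.

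Split the sequence $\|\Gamma_k\|$ into its part on $|k|<m/2$ and the rest. Translates of the first part by multiples of $m$ have disjoint supports. Therefore

$$
\Big(\sum_k\|\Gamma^Y_k\|^2\Big)^{1/2}\le C\sqrt R+CDm^{1/2-\zeta}\le C\sqrt R,\qquad
\sum_{|k|<n}\|\Gamma_k^Y\|\le CDn^{1-\zeta}.
$$

We may take $A$ symmetric. The contribution to $\langle A,W\rangle$ is a centered Gaussian quadratic form $\sum_u\lambda_u(z_u^2-1)$. The inequality $|\mathrm{tr}(A\Gamma A\Gamma^\top)|\le\|\Gamma\|^2|A|_F^2$ and the preceding bounds give

$$
\sum_u\lambda_u^2\le\frac{CR}{nb}|A|_F^2,\qquad\max_u|\lambda_u|\le CDn^{-\zeta}|A|_F.
$$

By Bernstein's inequality, its $L^q$ norm is at most $C\{\sqrt q(\sum\lambda_u^2)^{1/2}+q\max|\lambda_u|\}$. Since $qDn^{-\zeta}\le D^2n^{-\zeta}\le n^{-1/2}$, the claim follows. ∎

### B.3 Error of the Local Inverses

**Lemma 2.** In the setting of Lemma 1, let $G$ have $k\le n^2$ columns $g_s=g(N_s,s)$, where $|N_s|\le d$ and $qd\log n\le cn$. Compute $\hat G$ by (2) under the product law of configuration $\nu$. Let $\bar G=\mathbb E\hat G$, with columns $\bar g_s$, and put $\Lambda=1+\|G\|+\sqrt{k/n}$. Then

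$$
|\bar g_s-g_s|\le Cn^{-1/2},\qquad\Big|J^{-1}\sum_\nu\bar g_s-g_s\Big|\le Cn^{-1}. \tag{9}
$$

Moreover, for all deterministic $B$ and $z$,

$$
\|\langle B,\hat G-\bar G\rangle\|_q\le C\tau\Lambda|B|_F,\qquad\|\hat Gz\|_q\le C\Lambda|z|. \tag{10}
$$

*Proof.* Write $\hat\Sigma_t=\Sigma+\Delta_t+W_t$ with $W_t$ centered. As $\nu$ varies, each position in the configuration runs through all $J$ folds. Hence $\Delta_t$ averages to zero over $\nu$. By Lemma 1,

$$
\|\langle A,W_t\rangle\|_q\le\sigma_t|A|_F,\qquad\sigma_t=C\tau\min(\sqrt T,\,T-t+1).
$$

Choose $c$ so small that $\sigma_t\sqrt d\le1/(4M^2)$.

*Means.* Fix $s$ and write $\Pi=\Pi_{N_s}$. The mean error $v_t=\mathbb E\hat g_s^{(t)}-g_s$ satisfies

$$
v_t=(\Pi-\Pi\Sigma\Pi/M)v_{t-1}-M^{-1}\Pi\Delta_t(g_s+v_{t-1}).
$$

The first matrix has norm at most $1-M^{-2}$, so $|v_t|\le M\rho^t+Cn^{-1/2}$.

Averaging over $\nu$ removes the term $\Delta_tg_s$. The averaged error at time $T$ thus has norm at most

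$$
M\rho^T+\sum_{t\le T}\rho^{T-t}n^{-1/2}\big(M\rho^{t-1}+Cn^{-1/2}\big)\le C/n.
$$

This proves (9). It also shows that the mean $\bar G_t$ of the $t$th iterate $\hat G_t$ satisfies $\|\bar G_t\|\le C(\Lambda+\sqrt k\rho^t)$.

*Fluctuations.* Put $V_t=\hat G_t-\bar G_t$ and $u_t=\sup_{|B|_F\le1}\|\langle B,V_t\rangle\|_q$. Column $s$ of $V_t$ is supported on $N_s$. For any matrix $B$ with $k$ columns, Minkowski's inequality in $L^{q/2}$ gives

$$
\|V_tB^\top\|_q^2\le\sum_{a,b}\Big\|\sum_{s:\,a\in N_s}(V_t)_{as}B_{bs}\Big\|_q^2\le d\,u_t^2|B|_F^2. \tag{11}
$$

The columns satisfy

$$
V_te_s=\{\Pi-\Pi(\Sigma+\Delta_t)\Pi/M\}V_{t-1}e_s-M^{-1}\Pi W_t\hat G_{t-1}e_s,
$$

and the matrix in braces has norm at most $1-1/(2M^2)$.

Pair this recursion with a matrix $B$ having $|B|_F\le1$. The first term has $L^q$ norm at most $\{1-1/(2M^2)\}u_{t-1}$. The second equals $-M^{-1}\langle B'\hat G_{t-1}^\top,W_t\rangle$, where $B'$ has columns $\Pi_{N_s}Be_s$. Condition on $\hat G_{t-1}$ and apply (11) to obtain

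$$
u_t\le\Big(1-\frac1{2M^2}\Big)u_{t-1}+\sigma_t\big(\|\bar G_{t-1}\|+\sqrt d\,u_{t-1}\big)\le\rho u_{t-1}+\sigma_t\|\bar G_{t-1}\|.
$$

Since $u_0=0$,

$$
u_T\le C\tau\sum_{t\le T}\rho^{T-t}(T-t+1)\big(\Lambda+\sqrt k\rho^{t-1}\big)\le C\tau(\Lambda+nT^2\rho^T)\le C\tau\Lambda.
$$

This is the first bound in (10). The second follows from (11), $\tau\sqrt d\le1$ and $\|\bar G\|\le C\Lambda$. ∎

### B.4 Proof of Proposition 2

Only coordinates in $H\cup\bigcup_sN_s$ enter $\Phi$ and $\hat\Phi$. There are at most $n^4$ of them, and they inherit Conditions 1 and 2. We may therefore assume $p\le n^4$. Put $k=|S|$.

By Lemma 1, we can couple each configuration with a copy having the product law. All $J$ couplings succeed with probability at least $1-e^{-q}$. We work with these copies. No independence between configurations is needed.

Lemma 2 applied to a single column gives

$$
\|\hat g_s\|_q\le C,\qquad\|z^\top(\hat g_s-g_s)\|_q\le C\tau|z|,
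$$

and the same holds for $\hat g_i$ and $\hat g_j$. Write $\hat x=(\Sigma+\Delta+W)\hat g_i$, with $W$ centered and independent of $\hat g_i$, and let $\bar x=\mathbb E\hat x$. Then

$$
\hat x-\bar x=W\hat g_i+(\Sigma+\Delta)(\hat g_i-\bar g_i),\qquad
\bar x-x=\Delta g_i+(\Sigma+\Delta)(\bar g_i-g_i).
$$

Lemmas 1 and 2 now give

$$
\|z^\top(\hat x-\bar x)\|_q\le C\tau|z|,\qquad|\bar x-x|\le Cn^{-1/2},\qquad\Big|J^{-1}\sum_\nu\bar x-x\Big|\le Cn^{-1}. \tag{12}
$$

The same bounds hold for $\hat y$. Within a configuration, $\hat x$, $\hat y$ and $\hat G$ are independent.

*Fluctuations.* Decompose

$$
F(\hat x,\hat G,\hat y)-F(\bar x,\bar G,\bar y)=F(\hat x-\bar x,\hat G,\hat y)+F(\bar x,\hat G,\hat y-\bar y)+F(\bar x,\hat G-\bar G,\bar y).
$$

Each coordinate of $\hat G^\top\chi\hat y-G^\top\chi y$ equals $\hat g_s^\top\chi(\hat y-y)+(\hat g_s-g_s)^\top\chi y$, which has $L^q$ norm at most $C\tau$. Hence $\|\hat G^\top\chi\hat y\|_q\le C(\|G\|+\tau\sqrt k)$. Conditioning on $(\hat G,\hat y)$, the first term has $L^q$ norm at most $C\tau(\|G\|+\tau\sqrt k)$.

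By (10) and (12), the second term has norm at most $C\tau\|\hat G\bar x_S\|_q\le C\tau\Lambda$. The third equals $\langle\chi\bar y\bar x_S^\top,\hat G-\bar G\rangle$, so its norm is also at most $C\tau\Lambda$.

*Bias.* Expand $F(\bar x,\bar G,\bar y)$ around $(x,G,y)$, using

$$
|F(x',G',y')|\le|x'|\,|y'|\,\sqrt k\,\max_s|G'e_s|.
$$

By (9) and (12), each term with at least two errors is $O(\sqrt k/n)$. Each term with one error is linear in that error, so its average over $\nu$ is also $O(\sqrt k/n)$.

The term $F(\hat y,\hat G,\hat x)$ is treated in the same way, and $\|e_i^\top(\hat g_j-g_j)\|_q\le C\tau$. Minkowski's inequality over $\nu$ shows that the coupled statistic has $L^q$ error at most $C\{\tau(1+\|G\|)+\tau^2\sqrt k\}$. Markov's inequality at $e$ times this bound finishes the proof. ∎

### B.5 Proof of Corollary 2

If $\kappa>n^2$, the claim follows from $\delta_n\le M$. Otherwise take a minimum separator $S_0$ and $q=3$. We will split $S_0$ into $S$ and $Z$ so that (3) holds. The test rejects when $|\hat\Phi|$ exceeds the bound in Theorem 1. Against entries larger than twice that bound, its errors sum to at most $4e^{-3}<1/2$.

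In case (a), take $Z=S_0$, $S=\emptyset$ and $U=[p]$. The width is $\kappa+2$.

In case (b), take $U=[p]$, and let $Z$ contain the vertices of $S_0$ with degree above $h(E_0)$. The width is at most $2h(E_0)+3$.

For case (c), given an ordering of the vertices, let $\mathcal R(v)$ be the set of vertices $u$ that are least on some $v$–$u$ path of length at most $T$. It includes $v$. Van den Heuvel et al. (2017) prove that every graph with no $K_{t_0}$ minor, $t_0\ge4$, has an ordering with

$$
\max_v|\mathcal R(v)|\le w:=\binom{T+t_0-2}{t_0-2}(t_0-3)(2T+1).
$$

Take $U=\bigcup_{v\in S_0\cup\{i,j\}}\mathcal R(v)$, so that $|U|\le w(\kappa+2)$. For $s\in S_0$, let $n_s$ count the vertices $u\in U$ joined to $s$ by a path of length at most $T$ with no interior vertex in $U$, including $s$ itself.

The least vertex of such a path belongs to $\mathcal R(s)\subseteq U$, so it is an endpoint. Thus $u\in\mathcal R(s)$ or $s\in\mathcal R(u)$. It follows that

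$$
\sum_{s\in S_0}n_s\le w\kappa+w|U|\le2w^2(\kappa+2).
$$

Put $h'=w\sqrt{2\kappa+4}$ and $Z=\{s\in S_0:n_s>h'\}$. Then $|Z|\le h'$, and the width is at most $2h'+2$. Since $w=O(\log^{t_0-1}n)$, the assumption on $\kappa$ gives (3). ∎

## Appendix C. Proofs of the Lower Bounds

All laws in this section are i.i.d. Since $C_0\ge\sqrt M$, Condition 2 then implies Condition 1. If a mixture of nulls and a mixture of alternatives are at total variation distance below $1/2$, no test has errors summing to at most $1/2$.

### C.1 Parallel Paths Imitate an Edge

We use a random-sign prior, as in Ingster and Suslina (2003). Let $\Theta$ be a precision matrix on a vertex set $V$, called the core, with $\|\Theta-I\|\le a_*$. Attach paths with disjoint nonempty interiors outside $V$. Path $k$ joins distinct core vertices $v_k,v_k'$, and carries real weights $w_k,w_k'$ at these two ends.

Let $Q_k=I-a_*\mathrm{Adj}_k$, where $\mathrm{Adj}_k$ is the adjacency matrix of the interior of path $k$. Let $c_k$ be the entry of $Q_k^{-1}$ between the first and last interior vertices. For a path of length at most $L$, the Neumann series gives $a_*^L\le c_k\le2$. For length two, $Q_k=c_k=1$.

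**Lemma 3.** Suppose that the squared weights at each core vertex sum to at most $a_*^2$. There are precision matrices $\Omega_\sigma$, indexed by signs $\sigma_k\in\{\pm1\}$, with these properties.

1. Their eigenvalues lie in $[1/M,M]$. Outside the core block, their graphs use only path edges. For distinct $u,v\in V$,
$$(\Omega_\sigma)_{uv}=\Theta_{uv}+\sum_{k\text{ joins }u,v}c_kw_kw_k'.$$
2. The uniform mixture of their $n$-sample laws is within total variation $Cn\{\sum_k(w_k^4+w_k'^4)\}^{1/2}$ of the $n$-sample law with precision $\mathrm{diag}(\Theta,Q_1,Q_2,\dots)$.

*Proof.* Put $B_k=w_ke_{\rm first}e_{v_k}^\top+w_k'e_{\rm last}e_{v_k'}^\top$. Draw $X_V\sim N(0,\Theta^{-1})$. Given $X_V$, draw the path interiors independently from $N(-\sigma_kQ_k^{-1}B_kX_V,\,Q_k^{-1})$.

The joint precision has path blocks $Q_k$, cross blocks $\sigma_kB_k$, and core block $\Theta+\sum_kB_k^\top Q_k^{-1}B_k$. The matrix stacking the $B_k$ has norm at most $\sqrt2a_*$. Hence

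$$
\|\Omega_\sigma-I\|\le a_*+4a_*^2+2a_*+\sqrt2a_*\le6a_*=1-1/M,
$$

which proves part 1.

Condition on the $n$ core observations and whiten path $k$. Its mixture law is $\frac12N(\mu_k,I)+\frac12N(-\mu_k,I)$, where

$$
|\mu_k|^2\le4\sum_{t\le n}\big(w_k^2X_{t,v_k}^2+w_k'^2X_{t,v_k'}^2\big).
$$

The likelihood ratio against $N(0,I)$ has second moment $\cosh|\mu_k|^2$. The Kullback–Leibler divergence is therefore at most $\log\cosh|\mu_k|^2\le|\mu_k|^4/2$. Sum over the conditionally independent paths, take expectations, and apply Pinsker's inequality. ∎

### C.2 Proof of Theorem 3

Comparing $\Omega=I$ with $\Omega=I+cn^{-1/2}(e_ie_j^\top+e_je_i^\top)$ by Pinsker's inequality gives $\delta_n\ge cn^{-1/2}$.

Now suppose $K=\kappa_L\wedge n^2\ge1$. Take the core $\{i,j\}$ and $K$ disjoint paths of length at most $L$. All other variables are independent standard normals. For a small constant $c'>0$, put

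$$
w^2=\frac{c'}{n\sqrt K},\qquad\omega=w^2\sum_kc_k,\qquad\Theta=I-\omega(e_ie_j^\top+e_je_i^\top).
$$

Then $Kw^2\le c'$ and $\omega\le2c'$, so Lemma 3 applies.

The weights $(w_k,w_k')=(w,w)$ give $\Omega_{ij}=0$. The weights $(w,-w)$ give $\Omega_{ij}=-2\omega$. Both mixtures are within $Cn\sqrt Kw^2=Cc'\le1/8$ of the same law. Hence $\delta_n\ge2\omega\ge2c'a_*^L\sqrt K/n$. Averaging the two lower bounds proves the theorem. ∎

### C.3 Proof of Corollary 4

Part 1 combines Corollary 2, Theorem 3 and $\delta_n\le M$. The necessary conditions in parts 2 and 3 follow from Theorem 3.

For sufficiency, fix $L$. Let $S_0$ consist of the interior vertices of a largest family of disjoint $i$–$j$ paths of length at most $L$. Then $|S_0|\le L\kappa_L$, and $S_0$ meets every $i$–$j$ path of length at most $L$.

The constructions in Appendix B.5 apply to this set as well. They give a cut of length $\ell>L$ satisfying (3) for large $n$. Theorem 1 yields $\limsup_n\delta_n\le C/L$, with $C$ independent of $L$. Let $L\to\infty$. ∎

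### C.4 Proof of Theorem 5

*Part (a).* Let $k=\lceil4/\varsigma\rceil$, and fix distinct $\lambda_1,\dots,\lambda_k>0$ with $4\sum_r\lambda_r<a_*^2/2$. Consider the functions

$$
\varphi(z)=\sum_{r=1}^k\frac{c_rz}{1+\lambda_rz}.
$$

If the coefficients are not all zero, then $\varphi(z)$ is $z/\prod_r(1+\lambda_rz)$ times a nonzero polynomial of degree below $k$. It cannot vanish to order $k$ at $z=1$. So the linear map from coefficients to the first $k$ Taylor coefficients at $1$ is invertible. For any $\omega>0$, we can therefore choose $c_r=O(\omega)$ with

$$
\varphi(z)=\omega+O(|z-1|^k)\quad\text{as }z\to1. \tag{13}
$$

Put $b_r=\sqrt{|c_r|}$ and $b_r'=\mathrm{sign}(c_r)b_r$. For vectors $\eta=(\eta_1,\dots,\eta_k)$ in $\mathbb R^\kappa$, define $\Omega_\pm(\eta)$ by the quadratic form

$$
u^2+v^2+|z|^2+2\omega_\pm uv+\sum_r\big\{\lambda_r(\eta_r^\top z)^2+2(b_ru\pm b_r'v)\eta_r^\top z\big\}.
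$$

Here $u,v$ are coordinates $i,j$, and $z\in\mathbb R^\kappa$ holds the others. We take $\omega_+=0$ and $\omega_-=-2\omega$, which are the respective $(i,j)$ entries.

Completing squares shows that, for small fixed $\omega$, the form is at least $(u^2+v^2)/2+|z|^2$ for every $\eta$. Thus $\Omega_\pm(\eta)$ is positive definite, with determinant at least $1/4$.

The matrix $\Omega_\pm-I$ has rank at most $k+2$. On the set $\mathcal G=\{\max_r|\eta_r|\le2\}$, its entrywise absolute value has operator norm at most

$$
4\sum_r\lambda_r+4\sum_rb_r+2\omega<a_*^2, \tag{14}
$$

after decreasing $\omega$ if necessary. So on $\mathcal G$, Condition 2 holds and the determinant is at most $2^{k+2}$.

Let $\pi_0$ make the $\eta_r$ independent $N(0,I/\kappa)$, and use the priors

$$
\pi_\pm(d\eta)\propto\det\Omega_\pm(\eta)^{-n/2}\,\pi_0(d\eta).
$$

The determinant bounds and a chi-square tail bound give $\pi_\pm(\mathcal G^c)\le e^{Cn-c\kappa}\to0$. Constants in this proof may depend on $\varsigma$.

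Write the data as $\mathbf u,\mathbf v\in\mathbb R^n$ and $\mathbf Z\in\mathbb R^{n\times\kappa}$, and put $W=\mathbf Z\mathbf Z^\top/\kappa$. The determinant in the prior cancels that in the likelihood. For fixed data, $\mathbf Z\eta_r\sim N(0,W)$ under $\pi_0$, and

$$
\mathbb E_{\pi_0}e^{-\lambda|\mathbf Z\eta_r|^2/2-f^\top\mathbf Z\eta_r}=\det(I+\lambda W)^{-1/2}\,e^{f^\top W(I+\lambda W)^{-1}f/2}.
$$

Apply this with $f=b_r\mathbf u\pm b_r'\mathbf v$. The ratio of the two mixture densities is

$$
\frac{p_+}{p_-}=C_n\exp\big\{2\mathbf u^\top(\varphi(W)-\omega I)\mathbf v\big\}, \tag{15}
$$

where $C_n$ does not depend on the data.

For $\eta\in\mathcal G$, the rows of $\mathbf Z$ have covariance $I$ plus a matrix of rank at most $k+2$ and norm at most one. The standard singular-value bound for Gaussian matrices gives $\|W-I\|=O_{\mathbb P}(\sqrt{n/\kappa})$, uniformly on $\mathcal G$. Also $|\mathbf u||\mathbf v|=O_{\mathbb P}(n)$. By (13), the exponent in (15) is

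$$
O_{\mathbb P}\{n(n/\kappa)^{k/2}\}=O_{\mathbb P}(1/n)
$$

under both mixtures.

Hence $p_+/p_-=C_n(1+o(1))$ uniformly on an event whose probability tends to one under both. Integrating over that event gives $C_n\to1$, so the total variation distance tends to zero. Conditioning the priors on $\mathcal G$ changes this by $o(1)$. Part (a) follows with $\delta_0=2\omega$.

*Part (b).* Take $\Theta=\Omega_\pm(\eta)$ with $\eta\in\mathcal G$ as the core precision. Let $B$ be the entrywise absolute value of $\Theta-I$. By (14), the vector $f=\sum_{t\ge0}(B/a_*^2)^t\mathbf 1$ is finite and positive, and $Bf\le a_*^2f$ coordinatewise.

Let $K=n^3\kappa$. On each of the $K$ paths replacing an edge $uv$, choose weights $w$ at $u$ and $w'$ at $v$ with

$$
w^2=\frac{|\Theta_{uv}|f_v}{Kf_u},\qquad w'^2=\frac{|\Theta_{uv}|f_u}{Kf_v},\qquad ww'=-\frac{\Theta_{uv}}K.
$$

The squared weights at each core vertex sum to at most $a_*^2$. By Lemma 3, all off-diagonal core entries vanish except the $(i,j)$ entry, which remains $\omega_\pm$. We thus obtain null and alternative laws for the graph in (b).

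Every squared weight is at most $1/K$, so the fourth powers sum to at most $(\kappa+2)/K$. By Lemma 3, the sign mixture is within $O(n^{-1/2})$ of the law in which the core has precision $\Theta$ and the path variables are independent standard normals. This holds uniformly in $\eta\in\mathcal G$. Mixing over $\eta$ and applying part (a) completes the proof. ∎

## Appendix D. Proof of Theorem 6

The argument for (12), with the coupling in Appendix B.4, gives $|\hat r_{ba}-r_{ba}|\le C\tau$ with probability at least $1-2e^{-q}$. Each cut has width at most $2h+1$ and $|S|\le\kappa(i,j)$, so Proposition 2 applies to each $\hat\Phi_{ij}$. There are at most $p^2$ statistics. All their error bounds therefore hold on an event of probability at least $1-2/n$. We work on this event.

Under $H_0$, every $r_{ba}$ is zero. For each cut, $G=\Omega_{\cdot S}$, so $\|G\|\le M$, and (6) gives $\Phi_{ij}=0$. Taking $C_*$ large proves part 1.

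For part 2, suppose that the test does not reject. We bound every entry of $\Omega$ outside $E_0$. Constants may now depend on $s_1$.

*Pairs with an endpoint outside $\mathcal H$.* Fix $a\notin\mathcal H$ and put $v=g(N[a],a)-\Omega e_a$. The vector $\Sigma v$ vanishes on $N[a]$, and its other coordinates are $r_{ba}=O(\tau)$. Outside $N[a]$, the vector $v$ has at most $s_1$ nonzero entries. Hence

$$
M^{-1}|v|^2\le v^\top\Sigma v\le C\tau\sqrt{s_1}\,|v|,
$$

and consequently

$$
|(I-\Pi_{N[a]})\Omega e_a|\le|v|\le C\tau. \tag{16}
$$

*Pairs in $\mathcal H$.* Fix nonadjacent $i,j\in\mathcal H$. If $\kappa=\kappa(i,j)>n^2$, then $|\Omega_{ij}|\le M\le M\tau^2\sqrt\kappa$. Otherwise, consider the cut used by the test, for which $H=\mathcal H$ and $\Theta=\Omega$.

Put $v_s=g_s-\Omega e_s$ for $s\in S$. By (7) and (16), $|v_s|\le C\tau$, and $v_s=0$ unless $s$ meets an edge of $E\setminus E_0$. Thus $\|G\|\le M+C\tau\sqrt\kappa$. Proposition 2 and nonrejection give

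$$
|\Phi_{ij}|\le C(\tau+\tau^2\sqrt\kappa).
$$

The matrix $[\chi,\Theta^\circ]$ in (6) is supported on edges of $E\setminus E_0$ with an endpoint outside $\mathcal H$. By (16), its entries are $O(\tau)$. It has at most $s_1$ nonzero entries in each row and column, so its norm is $O(\tau)$.

It remains to bound the effect of replacing $\Omega_{\cdot S}$ by $G$ in (6), namely

$$
\sum_{s\in S}\big(x_s\,v_s^\top\chi y-y_s\,v_s^\top\chi x\big). \tag{17}
$$

Since $\Sigma v_s$ vanishes on $\mathcal H$, we have $v_s^\top x=v_s^\top\Sigma g_i=0$. We may therefore replace $\chi x$ by $(\chi-I)x$ in (17). Both $\chi y$ and $(\chi-I)x$ vanish on $\mathcal H$.

A vertex outside $\mathcal H$ lies in the support of at most $(h+s_1+1)\wedge2k$ of the vectors $v_s$. So every $z$ vanishing on $\mathcal H$ satisfies

$$
\sum_s(v_s^\top z)^2\le C\tau^2(1+h\wedge k)|z|^2.
$$

By the Cauchy–Schwarz inequality, (17) is $O(\tau\sqrt{1+h\wedge k})$.

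We have shown that nonrejection forces

$$
|\Omega_{ij}|\le C\big\{\tau\sqrt{1+h\wedge k}+\tau^2\sqrt{\kappa(i,j)}\big\}
$$

for every pair not adjacent in $E_0$. Since $q\le2\log(pn)$, part 2 follows for large enough $C'$. ∎
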